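\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pp}{\tilde p}
\newcommand{\logit}{\operatorname{logit}}

\title{Confidence Bands for High-Dimensional Logistic Distribution Regression with Fewer Events than Active Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct simultaneous confidence bands for many coefficient functions of a logistic distribution regression at thresholds far in the tails of the response. There are $p$ well-conditioned sub-Gaussian covariates, the slope vector at each threshold is $s$-sparse and bounded, and each target covariate has non-negligible conditional variance given the others. Let $n$ be the order of the sample size, $\ell=\log(p\vee n)$, and $k$ the expected number of observations beyond a threshold. For $s\ell=o(n)$, the error caused by the nuisance coefficients can be reduced to $\sqrt{s\ell/n}\,\min\{1,\sqrt{s\ell/k}\}$, and this order is minimax when $p\ge n\vee s^3$. Consequently the condition $s^2\ell^3=o(n)$, familiar from central thresholds, gives asymptotically exact bands over all thresholds with $k\gg\ell^7$, even where $k$ is much smaller than $s$. No model for the dependence among covariates is used. If the conditional variance requirement is dropped, the minimax error is at least of order $\min\{1,s\ell/k\}$. The general estimator solves a linear program with exponentially many constraints. We also give a polynomial-time version, valid for $k\gg \ell^{11}$, when the response is continuous and the convex hull of the covariate support contains a cube.
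\end{abstract}

\section{Introduction}

Distribution regression describes how covariates affect every part of the distribution of a response \cite{CFM}. The tails are often the part of most interest, and they are also where data are scarce. Belloni, Chernozhukov, Chetverikov and Wei \cite{BCCW} constructed uniformly valid simultaneous bands for many coefficient functions in the high-dimensional version of this model. Their thresholds are confined to a central range, and they remark that the range could be allowed to widen slowly. In this paper we determine how far into the tails such inference can go.

Let $Y$ be a real response with distribution function $F$, let $X\in\R^p$, and put $Y_u=1\{Y\le u\}$. The model is
\begin{equation}\label{model}
\E[Y_u\mid X]=\Lambda(a_u+X'\theta_u),\qquad u\in\U:=\{u\in\R:0<F(u)<1\},
\end{equation}
where $\Lambda(t)=e^t/(1+e^t)$ and each $\theta_u$ has at most $s$ nonzero entries. The targets are the functions $u\mapsto\theta_{uj}$ for $j\le\pp$, where $\pp\le p$ may greatly exceed the sample size. The response need not be continuous, so logistic regression with a rare binary outcome is a special case. We observe $2n$ independent copies of $(Y,X)$ and write
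\[
\ell=\log(p\vee n),\qquad k_u=n\min\{F(u),1-F(u)\}.
\]
Thus $k_u$ is the expected number of events, that is, observations beyond $u$, in half of the sample.

Standard errors at the threshold $u$ are of order $k_u^{-1/2}$. The nuisance coefficients are estimated with squared error of order $s\ell/k_u$, and this is also the usual bound on the remainder of a Neyman orthogonal score. The usual analysis therefore requires $s\ell\ll\sqrt{k_u}$. It stops long before the far tails, where $Y_u$ does not even allow consistent estimation of the nuisance coefficients.

Our main finding is that the number of events can be removed from the sparsity condition. Suppose that $X$ is sub-Gaussian and well conditioned, that $\|\theta_u\|$ is bounded, that $s\ell=o(n)$, and that $\E\operatorname{Var}(X_j\mid X_{-j})$ is bounded away from zero for each target. We construct estimators for which the cost of the nuisance coefficients at a threshold with $k$ events is
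\begin{equation}\label{rho}
\rho(k)=\sqrt{\frac{s\ell}{n}}\ \min\Big\{1,\sqrt{\frac{s\ell}{k}}\Big\}.
\end{equation}
The ratio of $\rho(k)$ to $k^{-1/2}$ never exceeds $s\ell/\sqrt n$, whatever the value of $k$. This has the following consequences.

First, if $s^2\ell^3=o(n)$, a multiplier bootstrap critical value $c_\alpha$ gives
\begin{equation}\label{cover}
\P\big(|\check\theta_{uj}-\theta_{uj}|\le c_\alpha\hat\sigma_{uj}\ \text{ for all }u\in\U_n,\ j\le\pp\big)\to1-\alpha
\end{equation}
for any nonrandom set of thresholds $\U_n$ on which $k_u\gg\ell^7$. The half-widths are $O(\sqrt{\ell/k_u})$. For central thresholds, Corollary 3.3 of \cite{BCCW} requires $\ell^7\ll n$ and, apart from a factor reflecting its weaker moment assumptions, $s^2\ell^3\ll n$. So in passing to the tails, $n$ has to be replaced by $k_u$ in the logarithmic condition only.

Second, the far tails can be easier than the center. For example, let $p=n^3$ and $s=n^{0.7}$. Root-$n$ estimation at a central threshold is then impossible, but \eqref{cover} holds on the range $\ell^7\ll k_u\ll n^{0.3}/\ell^2$.

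We prove that \eqref{rho} is the minimax order when $p\ge n\vee s^3$. We also prove that the conditional variance requirement cannot simply be dropped. If one only rules out linear collinearity, as is customary, every estimator has worst-case error at least of order $\min\{1,s\ell/k\}$.

The construction has two ingredients. We take as nuisance parameter the event probability at $X_j=0$, rather than its log-odds. On this scale the score is smooth up to the boundary value zero, and its second-order remainder is at most of order $s\ell/n$ at every threshold. The first-order term is now a nonlinear function of the unknown sparse index. We control it with weights that balance all such functions in the sample. Balance involves only the covariates, so all $n$ observations contribute to it, whether or not they are events. In general the weights solve a linear program of exponential size. If $Y$ is continuous and the convex hull of the support of $X$ contains a cube, monotonicity in $u$ lets us replace it by a quadratic program with $O(p^2+n)$ constraints.

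Several ideas are borrowed. The residual in our score comes from doubly robust estimation of multiplicative and odds ratio models \cite{RMN,TRR,Tan}. That theory suggests a product such as \eqref{rho} when the regression of $X_j$ on $X_{-j}$ among non-events follows a correctly specified sparse model. Here that regression is arbitrary and is never estimated. Choosing weights by an in-sample program, for which an unknown oracle is feasible, goes back to \cite{ZZ,JM}. It was developed for balancing in \cite{AIW}, for general function classes in \cite{HW}, and for binary regression in \cite{CGM}. The connection between monotonicity and $\ell_1$ constraints is known in quantile regression \cite{BRW,SBS}. Our lower bounds adapt the sparse mixtures of \cite{CG} and the Hermite calculation of \cite{DKS}.

Rare-event logistic regression in fixed dimension is studied in \cite{Owen,Wang}. There the number of events determines the rate, and most non-events can be discarded at no first-order cost \cite{Wang}. By \eqref{rho}, this is no longer so in high dimensions. The closest high-dimensional result for tails that we know of is \cite{STW}. It treats tail index regression and requires $s$ to be small relative to the square root of the tail sample size. Orthogonality of higher order \cite{MSZ,CST} relaxes conditions on nuisance rates but still starts from a consistent nuisance estimator, which our general procedure does not need.

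We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_0$ for the Euclidean norm, the $\ell_1$ norm and the number of nonzero entries, and $\bar X=(1,X')'$. The sample is split into an auxiliary half and a main half. The average over the main half is $\En$, and $\|g\|_{n,m}=(\En|g|^m)^{1/m}$, $\|g\|_n=\|g\|_{n,2}$. Positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions and algorithms and on $\alpha$. All limits are uniform over the laws that satisfy the stated conditions.

\section{Confidence Regions Based on Balanced Scores}

\subsection{Regularity conditions}

Fix a constant $B\ge1$. Throughout, $1\le s\le p$ and $s\ell=o(n)$.

\begin{assumption}[Parameters]\label{a1}
Model \eqref{model} holds, with $\|\theta_u\|_0\le s$ and $\|\theta_u\|\le B$ for all $u\in\U$.
\end{assumption}

\begin{assumption}[Covariates]\label{a2}
$\E\exp\{(v'X)^2/B^2\}\le2$ for all unit vectors $v$, and the smallest eigenvalue of $\E[\bar X\bar X']$ is at least $1/B$.
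\end{assumption}

\begin{assumption}[Overlap]\label{a3}
$\E\operatorname{Var}(X_j\mid X_{-j})\ge1/B$ for all $j\le\pp$.
\end{assumption}

Let $\mathcal P_n$ be the class of laws satisfying these three assumptions. The support of $\theta_u$ may change with $u$, and covariates may be discrete. For a binary target with propensity score $e$, Assumption \ref{a3} asks only that $\E[e(1-e)]\ge1/B$. It fails if the target can be computed from the other covariates.

In contrast to \cite{BCCW}, we assume exact sparsity, sub-Gaussian covariates and overlap. On the other hand, we need no sparsity in the regressions of the targets on the other covariates, and no smoothness in $u$.

\subsection{Score functions}

Fix $u$ and $j$, and write $D=X_j$. If the frequency of $Y_u=1$ in the auxiliary half exceeds $1/2$, we apply everything below to $1-Y_u$, whose coefficients are $-(a_u,\theta_u)$, and change the sign of the final estimate. With this convention, let $\tilde f=\tilde f_u\le1/2$ be the auxiliary frequency of $Y_u=1$. Put $f=\E Y_u$, $\mu=\E[Y_u\mid X]$ and $\nu_u=(a_u,\theta_u)$.

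For $\nu=(a,b)\in\R\times\R^p$, define
\[
g_\nu=a+X_{-j}'b_{-j},\qquad \pi_\nu=\Lambda(g_\nu),\qquad w_\nu=\pi_\nu(1-\pi_\nu),\qquad q_\nu=1-\pi_\nu+\pi_\nu e^{b_jD}.
\]
We omit the subscript when $\nu=\nu_u$. We write $\tilde g,\tilde\pi,\tilde w,\tilde q$ when $\nu$ is a preliminary estimator $\tilde\nu_u=(\tilde a_u,\tilde\theta_u)$ computed from the auxiliary half. Let $\X$ be the $\sigma$-field generated by the auxiliary half and the covariates of the main half. Given $\X$-measurable weights $z=(z_i)_{i\le n}$ and an $\X$-measurable compact interval $\Theta$, set
\begin{equation}\label{score}
\psi(t)=z\,\tilde q\,\big\{(1-\tilde\pi)Y_ue^{-tD}-\tilde\pi(1-Y_u)\big\},\qquad
\check\theta_{uj}\in\arg\min_{t\in\Theta}|\En\psi(t)|.
\end{equation}
Let $h_t(x)=(e^{tx}-1)/t$, with $h_0(x)=x$. Since $\mu=\pi e^{\theta_{uj}D}/q$ and $1-\mu=(1-\pi)/q$, we have the exact identity
\begin{equation}\label{key}
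\E[\psi(t)\mid\X]=z\,\frac{\tilde q}{q}\,\big\{\pi-\tilde\pi+(\theta_{uj}-t)\,\pi(1-\tilde\pi)\,h_{\theta_{uj}-t}(D)\big\}.
\end{equation}

\begin{remark}[Why the number of events drops out]
Let $r_u=\|\tilde\nu_u-\nu_u\|$. Both $\pi-\tilde\pi$ and $\tilde q/q-1$ are of order $fr_u$, whereas the slope in $t$ is of order $f$. Replacing $\tilde q/q$ by one in the first term of \eqref{key} therefore moves the root by about $fr_u^2$. If $r_u^2\le Cs\ell/(nf)$, this is $O(s\ell/n)$. What remains is $\En[z(\pi-\tilde\pi)]$, and $\pi-\tilde\pi$ is a function of $X_{-j}$ alone.
\end{remark}

\subsection{Generic construction of confidence regions}

Let $K_0$ be a large absolute constant and put $\lambda_u=\sqrt{\ell/k_u}$. Call a set $\U_0\subset\U$ a \emph{grid} if it is nonrandom, has at most $4n^3$ points, and $k_u\ge K_0\ell$ on it. Let $C_0\ge1$ be a constant, and let $\varepsilon_u$ be nonrandom numbers with $\max_{u\in\U_0}\varepsilon_u\to0$.

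\begin{assumption}[Preliminary estimator and weights]\label{a4}
With probability $1-o(1)$, the following hold for all $u$ in the grid $\U_0$ and all $j\le\pp$:
\begin{itemize}
\item[(i)] $r_u\le C_0$, $\ |z_i|\le C_01\{|D_i|\le C_0\}$, and $[\theta_{uj}-1/C_0,\theta_{uj}+1/C_0]\subset\Theta\subset[-C_0,C_0]$;
\item[(ii)] $|\En[z(\pi-\tilde\pi)]|+f^2r_u^2\le C_0f\varepsilon_u$;
\item[(iii)] $\En[z\,w\,h_{\theta_{uj}-t}(D)]\ge f/C_0$ for all $t\in\Theta$.
\end{itemize}
\end{assumption}

Note that $r_u$ is not required to tend to zero.

\begin{theorem}[Uniform Bahadur representation]\label{t:gen}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, there are $\X$-measurable coefficients $c_{uji}$ such that, with probability $1-o(1)$, for all $u\in\U_0$ and $j\le\pp$,
\[
\Big|\check\theta_{uj}-\theta_{uj}-\sum_{i=1}^nc_{uji}(Y_{ui}-\mu_i)\Big|\le C(\varepsilon_u+\lambda_u^2),
\qquad |\check\theta_{uj}-\theta_{uj}|\le C(\lambda_u+\varepsilon_u).
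\]
Moreover $\max_i|c_{uji}|\le C/k_u$, and $\sigma_{uj}^2:=\sum_ic_{uji}^2\mu_i(1-\mu_i)$ lies in $[c/k_u,C/k_u]$.
\end{theorem}

To form bands, define
\[
\hat\sigma_{uj}=\frac{\|\psi(\check\theta_{uj})\|_n}{\sqrt n\,|\En\partial_t\psi(\check\theta_{uj})|},\qquad
\hat\psi_{uj}=\frac{\psi(\check\theta_{uj})}{\|\psi(\check\theta_{uj})\|_n}.
\]
Let $\xi_1,\dots,\xi_n$ be independent standard normal multipliers and fix $\alpha\in(0,1)$. For a nonempty set of thresholds $\U_n$, let $c_\alpha$ be the $(1-\alpha)$ quantile, given the data, of $\sup_{u\in\U_n,j\le\pp}|n^{-1/2}\sum_i\xi_i\hat\psi_{uji}|$.

\begin{corollary}[Simultaneous confidence bands]\label{c:gen}
Suppose in addition that $\min_{\U_0}k_u/\ell^7\to\infty$ and $\max_{\U_0}k_u\ell\varepsilon_u^2\to0$. Then \eqref{cover} holds with $\U_n=\U_0$. Also, with probability $1-o(1)$, $\hat\sigma_{uj}/\sigma_{uj}=1+o(1)$ and $c_\alpha\hat\sigma_{uj}\le C\lambda_u$, uniformly in $u$ and $j$.
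\end{corollary}

\section{Application to Thresholds in the Tails}

The procedures below use the bounds $s$ and $B$. They also use constants $A\ge B$, $M$ and $K$, which are chosen large enough in this order and depend only on $B$. Write $I=1\{|D|\le M\}$ and $\tau=\sqrt{s\ell/n}$. Ties in optimization problems are broken by a fixed measurable rule. If $\tilde f=0$, we set $\check\theta_{uj}=0$.

\subsection{Preliminary estimator}

We give events and non-events equal total weight. As in case-control studies \cite{PP}, this changes only the intercept. Let $\widetilde{\mathbb E}_1$ and $\widetilde{\mathbb E}_0$ denote averages over the auxiliary observations with $Y_u=1$ and $Y_u=0$. For a center $\beta^\circ\in\R^{1+p}$, define
\begin{equation}\label{pilot}
\tilde\beta_u\in\arg\min_{\|\beta\|\le A}\Big\{\widetilde{\mathbb E}_1\log(1+e^{-\bar X'\beta})+\widetilde{\mathbb E}_0\log(1+e^{\bar X'\beta})+K\sqrt{\ell/(n\tilde f)}\,\|\beta-\beta^\circ\|_1\Big\}.
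\end{equation}
This estimates $\beta_u=(a_u-\logit f,\theta_u)$. We obtain $\tilde\nu_u$ by adding $\logit\tilde f$ to the intercept of $\tilde\beta_u$.

\subsection{Balancing over all sparse baselines}

Let $\mathcal N$ be the set of $(a,b)\in(n^{-2}\mathbb Z)^{1+p}$ with $|a-\logit\tilde f|\le A$, $\|b\|\le B$ and $\|b\|_0\le s$. Let $\mathcal T=n^{-1}\mathbb Z\cap[-3B,3B]$.

\begin{algorithm}\label{alg1}
For each $u$ and each $j\le\pp$:

\emph{Step 1.} Compute $\tilde\nu_u$ from \eqref{pilot} with $\beta^\circ=0$.

\emph{Step 2.} Maximize $\kappa$ over $(z,\kappa)\in\R^n\times\R$ subject to $|z_i|\le I_i$ and
\begin{align}
|\En[z(\pi_\nu-\tilde\pi)]|&\le K\tau\|\pi_\nu-\tilde\pi\|_n, &&\nu\in\mathcal N,\label{bal}\\
\En[z\,w_\nu h_t(D)]&\ge\kappa\tilde f-K\tau\|w_\nu\|_n, &&\nu\in\mathcal N,\ t\in\mathcal T.\label{slope}
\end{align}

\emph{Step 3.} Compute $\check\theta_{uj}$ from \eqref{score} with $\Theta=[-2B,2B]$.
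\end{algorithm}

The program is always feasible, since $(z,\kappa)=(0,0)$ satisfies the constraints. The next theorem and its corollary are our main results.

\begin{theorem}[Rates over the whole real line]\label{t:main}
Let Assumptions \ref{a1}--\ref{a3} hold, let $s\ell=o(n)$, and use Algorithm \ref{alg1}.
\begin{itemize}
\item[(i)] With probability $1-o(1)$,
\[
|\check\theta_{uj}-\theta_{uj}|\le C\big\{\sqrt{\ell/k_u}+\rho(k_u)\big\}\qquad\text{for all }u\in\U,\ j\le\pp.
\]
\item[(ii)] On every grid, Theorem \ref{t:gen} applies with $\varepsilon_u=\rho(k_u)$. In particular, $\check\theta_{uj}-\theta_{uj}=O_P\big(k_u^{-1/2}+\rho(k_u)\big)$ for any nonrandom $(u,j)$ with $k_u\ge\ell^2$.
\end{itemize}
\end{theorem}

\begin{corollary}[Simultaneous confidence bands in the tails]\label{c:main}
Let the conditions of Theorem \ref{t:main} hold. Let $\U_n$ be a nonrandom set on which $\underline k\le k_u\le\bar k$, where
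\begin{equation}\label{growth}
\ell^7=o(\underline k),\qquad s\ell^2\min\{s\ell,\bar k\}=o(n).
\end{equation}
Then \eqref{cover} holds, and with probability $1-o(1)$ all half-widths are at most $C\sqrt{\ell/k_u}$.

If $s^2\ell^3=o(n)$, the second condition in \eqref{growth} holds for every $\bar k$. In that case, adding the intervals $\check\theta_{uj}\pm C\{\ell/(1\vee n\tilde f_u)\}^{1/2}$ for $u\notin\U_n$, with $C$ large, gives a band over all of $\U$ with limiting coverage $1-\alpha$.
\end{corollary}

\subsection{A polynomial-time implementation}

Algorithm \ref{alg1} has $\exp\{O(s\ell)\}$ constraints. They can be replaced by polynomially many under the following condition.

\begin{assumption}[Continuous response and cube in the support]\label{a5}
$F$ is continuous, and the closed convex hull of the support of $X$ contains $x_0+[-1/B,1/B]^p$ for some $x_0$ with $\|x_0\|\le B$.
\end{assumption}

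For example, the support condition holds for $\pm1$ covariates if every sign pattern has positive probability. Put $k_*=\lceil s^2\ell\rceil$ and $\gamma=e^{\tilde\theta_{uj}D}/\tilde q^{\,2}$. Let $c_0>0$ be a small constant, chosen after $K$.

\begin{algorithm}\label{alg2}
For each $u$ and each $j\le\pp$:

\emph{Step 1.} If $n\tilde f_u\ge k_*$, use \eqref{pilot} with $\beta^\circ=0$. Otherwise let $\beta^\circ$ be the solution already obtained at a threshold in the same tail with exactly $k_*$ auxiliary events.

\emph{Step 2.} Maximize $Q(z)=\En[\tilde w(2zD-z^2/\gamma)]$ subject to $|z_i|\le KI_i$ and
\begin{equation}\label{bal2}
|\En[z\varphi]|\le K\sqrt{\ell/n}\,\|\varphi\|_n\quad\text{for all }\varphi\in\{\Lambda'(\tilde g)X_l,\ \Lambda''(\tilde g)X_lX_m\},
\end{equation}
where $l,m$ range over $\{0,\dots,p\}\setminus\{j\}$ and $X_0=1$.

\emph{Step 3.} Compute $\check\theta_{uj}$ from \eqref{score} with $\Theta=[\tilde\theta_{uj}-c_0,\tilde\theta_{uj}+c_0]$.
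\end{algorithm}

Steps 1 and 2 are convex programs of polynomial size, and Step 3 is one-dimensional. The output changes only when $u$ passes an observed response.

\begin{theorem}[Polynomial-time bands]\label{t:poly}
Let Assumptions \ref{a1}--\ref{a3} and \ref{a5} hold, and let $s^2\ell^3=o(n)$. Let $\U_n$ be a nonrandom set with $\inf_{\U_n}k_u/\ell^{11}\to\infty$. Then Algorithm \ref{alg2} satisfies \eqref{cover}. With probability $1-o(1)$, for all $u\in\U_n$ and $j\le\pp$, the half-width is at most $C\sqrt{\ell/k_u}$ and
\[
\hat\sigma_{uj}^2\le\frac{1+o(1)}{n\,\mathcal I_{uj}},\qquad \mathcal I_{uj}=\min_m\E\big[\mu(1-\mu)\,I\,\{D-m(X_{-j})\}^2\big],
\]
where the minimum is over measurable functions $m$.
\end{theorem}

\begin{remark}[Variance]
If $|X_j|\le M$, then $\mathcal I_{uj}$ is the efficient information for $\theta_{uj}$ in the partially linear logit model for $Y_u$ with an unrestricted baseline. The bound uses $n$ of the $2n$ observations. For Algorithm \ref{alg1} we claim the optimal order only, with no statement about constants.
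\end{remark}

\section{Minimax Lower Bounds}

Let $\mathcal P_n(k)$ be the set of laws in $\mathcal P_n$ with $F(0)=k/n$, and consider the coefficients $\theta_{0j}$ at the threshold $u=0$. Estimators may use all $2n$ observations of $(Y,X)$. In this section $B$ exceeds an absolute constant, $s\ge2$, $p\ge n\vee s^3$, $1\le k\le n/2$, and $n$ is large.

\begin{theorem}[Optimality]\label{t:low}
There is an absolute constant $c>0$ such that
\[
\inf_{\hat\theta}\sup_{P\in\mathcal P_n(k)}\P\Big(\max_{j\le\pp}|\hat\theta_j-\theta_{0j}|\ge c\Big[\min\Big\{1,\sqrt{\frac{\log(2\pp)}{k}}\Big\}+\rho(k)\Big]\Big)\ge\frac13.
\]
Over the subclass with continuous $F$, the same inequality holds with the bracket replaced by $\sqrt{s\ell/n}\,\min\{(\log n)^{-1/2},\sqrt{s\ell/k}\}$.
\end{theorem}

Together with Theorem \ref{t:main}, this identifies two minimax rates over $\mathcal P_n(k)$. For one coefficient and $k\ge\ell^2$, the rate is $k^{-1/2}+\rho(k)$. Hence root-$k$ estimation is possible exactly when $s\ell\min\{s\ell,k\}=O(n)$. For the maximum error, with $\log\pp\ge c\ell$ and $k\ge\ell$, the rate is $\sqrt{\ell/k}+\rho(k)$. For continuous responses the lower bound equals $\rho(k)$ when $k\ge s\ell\log n$. Otherwise it falls short of $\rho(k)$ by a factor of at most $\sqrt{\log n}$.

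\begin{theorem}[Overlap cannot be dropped]\label{t:noov}
If Assumption \ref{a3} is omitted from the definition of $\mathcal P_n(k)$, then
\[
\inf_{\hat\theta}\sup_P\P\big(|\hat\theta_1-\theta_{01}|\ge c\min\{1,s\ell/k\}\big)\ge\frac13.
\]
This remains true if the regression of $X_1$ on $(1,X_{-1})$ with weights $\mu(1-\mu)$ is required to have at most $s$ nonzero coefficients.
\end{theorem}

The last requirement corresponds to the auxiliary sparsity condition of \cite{BCCW}. At central thresholds, $s\ell/k$ and $\rho(k)$ have the same order, so the two lower bounds separate only in the tails.

\appendix

\section{Auxiliary Lemmas}

We abbreviate ``with probability $1-o(1)$'' to ``w.h.p.'' We repeatedly use the inequalities $|\Lambda''|,|\Lambda'''|\le\Lambda'\le\Lambda$ and $\Lambda'(x+y)\ge e^{-|y|}\Lambda'(x)$.

Let $\tilde F$ be the auxiliary empirical distribution function. By Bernstein's inequality, on any nonrandom set of at most $4n^3$ thresholds, w.h.p.
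\begin{equation}\label{count}
n|\tilde F(u)-F(u)|\le C(\sqrt{k_u\ell}+\ell).
\end{equation}
Choose $K_0\ge1$ so that the right side is at most $k_u/4$ when $k_u\ge K_0\ell$. Then, w.h.p., at all points of a grid,
\begin{equation}\label{count2}
f\le\tfrac23,\qquad k_u\le nf\le2k_u,\qquad \tfrac34\le\tilde f/f\le\tfrac54,\qquad|\logit\tilde f-\logit f|\le C\lambda_u.
\end{equation}

\begin{lemma}[Population bounds]\label{l:pop}
Let Assumptions \ref{a1} and \ref{a2} hold, and fix a constant $R$.
\begin{itemize}
\item[(a)] $|a_u-\logit F(u)|\le C$. Given $Y_u=0$, and given $Y_u=1$, $X$ is sub-Gaussian with a constant depending only on $B$.
\item[(b)] If $\|b_1\|,\|b_2\|\le R$, then $\E[e^{-|\bar X'b_1|-|\bar X'b_2|}|\bar X'v|^m]\ge c\|v\|^m$ for $m=1,2$ and all $v$.
\item[(c)] Let Assumption \ref{a3} hold and let $M$ be large. If $|m(X_{-j})|\le M$ and $\|b\|\le R$, then $\E[I\{D-m(X_{-j})\}^2e^{-|X'b|}]\ge c$.
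\end{itemize}
\end{lemma}

\begin{proof}
(a) By symmetry assume $F(u)\le1/2$. The law of $X$ given $Y_u=0$ has density at most $2$ with respect to the law of $X$, so it is sub-Gaussian. Also
\[
F(u)/\{1-F(u)\}=e^{a_u}\E[e^{X'\theta_u}\mid Y_u=0].
\]
The last expectation lies in $[c,C]$, the lower bound coming from Jensen's inequality. The law of $X$ given $Y_u=1$ has density $\mu/F(u)\le Ce^{X'\theta_u}$, which is bounded in $L^2$. The Cauchy--Schwarz inequality shows that this law is sub-Gaussian too.

(b) Let $\|v\|=1$, $Z=\bar X'v$ and $G=e^{|\bar X'b_1|+|\bar X'b_2|}$. Then $B^{-2}\le(\E Z^2)^2\le\E[|Z|^m/G]\,\E[|Z|^{4-m}G]$, and the last factor is bounded.

(c) On $\{I=0\}$ we have $|D-m|\le2|D|$. Hence $\E[I(D-m)^2]\ge1/B-4\E[D^2(1-I)]\ge1/(2B)$ for large $M$. Apply the Cauchy--Schwarz inequality as in (b).
\end{proof}

\begin{lemma}[Discretization]\label{l:disc}
Let Assumptions \ref{a1} and \ref{a2} hold. Every $\mathcal V\subset\U$ has a nonrandom subset $\mathcal V_0$ of at most $2n^3$ points with the following property. W.h.p., each $u\in\mathcal V$ has a representative $u'\in\mathcal V_0$ such that $|F(u)-F(u')|\le n^{-3}$ and $Y_{ui}=Y_{u'i}$ for all $2n$ observations. If $k_u\ge1$, then also $\|\theta_u-\theta_{u'}\|\le Cn^{-2}$.
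\end{lemma}

\begin{proof}
Write $Y_{ui}=1\{U_i\le F(u)\}$ with independent uniform $U_i$, enlarging the probability space if needed. Split $[0,1]$ into $n^3$ equal cells. For each cell that meets $F(\mathcal V)$, select two points of $\mathcal V$ whose $F$-values lie in the cell, within $n^{-6}$ of the infimum and of the supremum of that intersection. W.h.p., no cell contains two of the $U_i$, and no $U_i$ lies between a selected value and the corresponding infimum or supremum. One of the two selected points then represents $u$.

For the last claim, Lemma \ref{l:pop}(a) lets us write the two indices as $\logit F(u)+\bar X'b_1$ and $\logit F(u)+\bar X'b_2$ with $\|b_1\|,\|b_2\|\le C$. The conditional probabilities at $u$ and $u'$ are ordered, so their $L^1$ distance equals $|F(u)-F(u')|$. By the mean value theorem and Lemma \ref{l:pop}(b), this distance is at least $c(k_u/n)\|b_1-b_2\|$.
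\end{proof}

\begin{lemma}[Empirical moments]\label{l:mom}
Let Assumptions \ref{a1} and \ref{a2} hold. For each $u$ in a grid, let $\nu=(a,b)$ be determined by the auxiliary half. W.h.p., for all $j$ and all $u$ with $\|\nu-\nu_u\|\le C$,
\[
\|\pi\vee\pi_\nu\|_{n,4}\le Cf,\qquad\|g_\nu-g\|_{n,4}\le C\|\nu-\nu_u\|,\qquad\|\pi_\nu-\pi\|_n\le Cf\|\nu-\nu_u\|.
\]
The same bounds hold for the population norms, given the auxiliary half.
\end{lemma}

\begin{proof}
Let $N_v=|\bar X'v|+(\sum_{l\ge1}X_l^2v_l^2)^{1/2}$. By Jensen's inequality, $N_v/\|v\|$ is sub-Gaussian. For every $j$ we have $|g_\nu-g|\le N_{\nu-\nu_u}$. By Lemma \ref{l:pop}(a) and \eqref{count2}, we also have $\pi\vee\pi_\nu\le Cf\exp(N_{(0,\theta_u)}+N_{(0,b)})$.

These two envelopes do not depend on $j$. After division by $\|\nu-\nu_u\|$ and by $f$, respectively, they have bounded moments of every order. By the eighth-moment bound for centered sums, the empirical mean of the fourth power of either one exceeds its expectation by more than one with probability $O(n^{-4})$. A union bound gives the first two claims. The third follows from $|\pi_\nu-\pi|\le(\pi\vee\pi_\nu)|g_\nu-g|$.
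\end{proof}

\begin{lemma}[Preliminary estimator]\label{l:pilot}
Under Assumptions \ref{a1} and \ref{a2}, w.h.p., the following hold for all $u$ in a grid and all centers $\beta^\circ$. Here $\delta$ denotes either $\tilde\beta_u-\beta_u$ or $\tilde\nu_u-\nu_u$.
\begin{itemize}
\item[(a)] If $\beta^\circ=0$, then $\|\delta\|\le C\min\{1,\sqrt s\lambda_u\}$ and $\|\delta\|_1\le Cs\lambda_u$.
\item[(b)] If $\|\beta_u-\beta^\circ\|_1\le R$ with $R\ge1$, then $\|\delta\|^2\le CR\lambda_u$ and $\|\delta\|_1\le CR$, where $C$ does not depend on $R$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{l:pop}(a), $\|\beta_u\|\le A$ for large $A$. Condition on the auxiliary indicators at $u$. The two groups are then independent samples from the conditional laws $P_1$ and $P_0$ of $X$. By \eqref{count2}, each has size at least $k_u/2$.

Let $L$ be the unpenalized criterion in \eqref{pilot}, and let $\bar L$ be its expectation. Since $dP_1/dP_0=\exp(\bar X'\beta_u)$, the gradient of $\bar L$ vanishes at $\beta_u$. The law of $X$ is at most $P_0+P_1$, so the Hessian of $\bar L$ dominates $\E[\Lambda'(\bar X'\beta)\bar X\bar X']$. Lemma \ref{l:pop}(b) now gives $\bar L(\beta)-\bar L(\beta_u)\ge c\|\beta-\beta_u\|^2$ for $\|\beta\|\le A$.

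Take a group of size $m$. Let $Z(x)$ be the supremum, over $\|\beta-\beta_u\|_1\le x$, of the absolute value of its contribution to $(L-\bar L)(\beta)-(L-\bar L)(\beta_u)$. The losses are $1$-Lipschitz in the index. Symmetrization with signs $\epsilon_i$ and the contraction inequality \cite[Theorem 4.12]{LT} give, for $t>0$,
\[
\E e^{tZ(x)}\le\E\exp\Big(4tx\Big\|\frac1m\sum_i\epsilon_i\bar X_i\Big\|_\infty\Big)\le2(p+1)\exp(Ct^2x^2/m).
\]
Thus $Z(x)\le Cx\lambda_u$ with probability at least $1-e^{-6\ell}$. Take a union bound over the grid and over the $O(\ell)$ dyadic values of $x$ between $1/n$ and $4A\sqrt{p+1}$. W.h.p., the centered increment is then at most $C_1\lambda_u(\|\beta-\beta_u\|_1+1/n)$ throughout the ball. For large $K$, the penalty level $\bar\lambda$ lies in $[2C_1\lambda_u,C\lambda_u]$. So for $\delta=\tilde\beta_u-\beta_u$,
\[
c\|\delta\|^2\le\tfrac12\bar\lambda(\|\delta\|_1+1/n)+\bar\lambda\big(\|\beta_u-\beta^\circ\|_1-\|\tilde\beta_u-\beta^\circ\|_1\big).
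\]
The last bracket is at most $2\sqrt{s+1}\|\delta\|-\|\delta\|_1$ in case (a), and at most $2R-\|\delta\|_1$ in case (b). Since $\|\delta\|\le2A$ and $1/n\le\lambda_u\le1$, both claims follow for $\tilde\beta_u$. By \eqref{count2}, passing to $\tilde\nu_u$ adds at most $C\lambda_u$ to either norm.
\end{proof}

\section{Proofs for Section 2}

\subsection*{Proof of Theorem \ref{t:gen}}

We suppress $u$ and $j$, so that $\theta=\theta_{uj}$ and $Y=Y_u$. All bounds hold w.h.p., uniformly in $(u,j)$. Only observations with $z_i\ne0$ matter. For these, $|D|\le C_0$, both $q$ and $\tilde q$ lie in $[c,C]$, $\mu\le C\pi$, and $\mu(1-\mu)\ge cw$. Also $|q-\tilde q|\le C(|\pi-\tilde\pi|+\pi r)$. Lemma \ref{l:mom} therefore gives
\begin{equation}\label{nuis}
\|\pi\|_n\le Cf,\qquad\|\pi-\tilde\pi\|_n+\|(q-\tilde q)1\{z\ne0\}\|_n\le Cfr.
\end{equation}

\textbf{Step 1.} (Conditional mean.) By \eqref{key},
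\begin{equation}\label{decomp}
\En\psi(t)=b+(\theta-t)J(t)+S(t),
\end{equation}
where
\begin{gather*}
b=\En\Big[z\frac{\tilde q}{q}(\pi-\tilde\pi)\Big],\qquad J(t)=\En\Big[z\frac{\tilde q}{q}\pi(1-\tilde\pi)h_{\theta-t}(D)\Big],\\
S(t)=\En[\omega(t)(Y-\mu)],\qquad\omega(t)=z\tilde q\{(1-\tilde\pi)e^{-tD}+\tilde\pi\}.
\end{gather*}
By \eqref{nuis} and Assumption \ref{a4}(ii),
\[
|b|\le|\En[z(\pi-\tilde\pi)]|+Cf^2r^2\le Cf\varepsilon.
\]
Similarly, $|J(t)-\En[zwh_{\theta-t}(D)]|\le Cf^2r\le Cf\sqrt\varepsilon=o(f)$. With Assumption \ref{a4}(iii), this gives $cf\le J(t)\le Cf$ on $\Theta$. Also $|J'(t)|\le Cf$ on $\Theta$.

\textbf{Step 2.} (Noise.) Given $\X$, the $Y_i$ are independent Bernoulli variables with means $\mu_i$. The functions $\omega_i$ are $\X$-measurable and bounded, together with their first two derivatives. Moreover $\En[\mu1\{z\ne0\}]\le Cf$. Apply Bernstein's inequality with a union bound over $u$, $j$ and a $1/n$-net of $\Theta$. This yields $\En[Y1\{z\ne0\}]\le Cf$ and
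\[
\sup_{t\in\Theta}\{|S(t)|+|S'(t)|\}\le C(\sqrt{f\ell/n}+\ell/n)\le Cf\lambda.
\]

\textbf{Step 3.} (Linearization.) Since $|\En\psi(\check\theta)|\le|\En\psi(\theta)|$, Steps 1 and 2 give $|\check\theta-\theta|\le C(\lambda+\varepsilon)$. Suppose that $\lambda$ is smaller than a suitable constant. Then \eqref{decomp} has opposite signs at $\theta\pm1/C_0$, so $\En\psi(\check\theta)=0$. The bounds on $J'$ and $S'$ now give
\[
|(\check\theta-\theta)J(\theta)-S(\theta)|\le|b|+Cf|\check\theta-\theta|^2+Cf\lambda|\check\theta-\theta|\le Cf(\varepsilon+\lambda^2).
\]
If $\lambda$ exceeds that constant, the final bound holds because the left side is $O(f)$. This is the representation, with $c_i=\omega_i(\theta)/\{nJ(\theta)\}$. Clearly $|c_i|\le C/k_u$.

\textbf{Step 4.} (Variance.) Let $v^2=\En[\omega(\theta)^2\mu(1-\mu)]$, so that $\sigma^2=v^2/\{nJ(\theta)^2\}$. We have $v^2\le Cf$. Conversely, $|\omega(\theta)|\ge c|z|$, and Assumption \ref{a4}(iii) at $t=\theta$ gives
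\[
cf^2\le(\En[zwD])^2\le C\,\En[z^2w]\,\En[w]\le Cfv^2.
\]
Thus $v^2\ge cf$, which completes the proof. \qed

\subsection*{Proof of Corollary \ref{c:gen}}

We use three known facts. Let $\bar\psi_1,\dots,\bar\psi_n$ be independent centered vectors in $\R^N$ with coordinates bounded by $L$, and suppose their average covariance matrix $\Omega$ has unit diagonal. Let $G\sim N(0,\Omega)$.
\begin{itemize}
\item[(F1)] The Kolmogorov distance between $\|n^{-1/2}\sum_i\bar\psi_i\|_\infty$ and $\|G\|_\infty$ is at most $C\{L^2\log^7(2Nn)/n\}^{1/6}$ \cite[Proposition 2.1]{CCK17}.
\item[(F2)] If $G^*\sim N(0,\Omega^*)$ and $\Delta$ is the largest absolute entry of $\Omega^*-\Omega$, the Kolmogorov distance between $\|G^*\|_\infty$ and $\|G\|_\infty$ is at most $C\Delta^{1/3}\{1\vee\log(2N/\Delta)\}^{2/3}$ \cite[Theorem 2]{CCK15}.
\item[(F3)] $\|G\|_\infty$ falls in any given interval of length $x$ with probability at most $Cx\sqrt{\log(2N)}$ \cite[Theorem 3]{CCK15}.
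\end{itemize}
We apply them, given $\X$, to $\bar\psi_{uj}=\omega(\theta)(Y-\mu)/v$. Here $\log(2N)\le C\ell$ and $L^2\le Cn/\underline k$, where $\underline k=\min_{\U_0}k_u$. Put $\delta_n=\sqrt{\ell/\underline k}+\max_u\sqrt{\varepsilon_u}$. The growth conditions give $\delta_n=o(\ell^{-2})$.

\textbf{Step 1.} (Estimated scores.) The products $\bar\psi_{uj}\bar\psi_{u'j'}$ are bounded by $L^2$ and have average second moment at most $L^2$. By Bernstein's inequality, w.h.p. every entry of $\En[\bar\psi\bar\psi']-\Omega$ is at most $C\sqrt{\ell/\underline k}$ in absolute value. Next,
\[
\|\psi(\check\theta)-\omega(\theta)(Y-\mu)\|_n\le C\sqrt f\,|\check\theta-\theta|+C\|\pi-\tilde\pi\|_n\le C\sqrt f\,\delta_n.
\]
Differentiating \eqref{decomp} gives $|\En\partial_t\psi(\check\theta)+J(\theta)|\le Cf\delta_n$. Hence
\[
\|\hat\psi_{uj}-\bar\psi_{uj}\|_n+|\hat\sigma_{uj}/\sigma_{uj}-1|\le C\delta_n.
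\]

\textbf{Step 2.} (Coverage.) Let $T=\max_{u,j}|\check\theta_{uj}-\theta_{uj}|/\hat\sigma_{uj}$ and $T_0=\max_{u,j}|\sqrt n\,\En\bar\psi_{uj}|$. By the preceding proof, w.h.p. $T_0\le C\sqrt\ell$ and
\[
|T-T_0|\le C\max_u\sqrt{k_u}(\varepsilon_u+\lambda_u^2)+C\sqrt\ell\,\delta_n=o(\ell^{-1/2}).
\]
By Step 1 and the Gaussian tail bound, replacing $\hat\psi$ by $\bar\psi$ changes the bootstrap maximum by at most $C\sqrt\ell\,\delta_n=o(\ell^{-1/2})$, with conditional probability $1-o(1)$.

By (F2) and (F3), w.h.p. $c_\alpha$ lies between the quantiles of $\|G\|_\infty$ at levels $1-\alpha-o(1)$ and $1-\alpha+o(1)$. These quantiles are $\X$-measurable. So (F1) and (F3) give $\P(T\le c_\alpha)\to1-\alpha$. The same argument applies if $T$ is changed by $o(\ell^{-1/2})$. Finally, $c_\alpha\le C\sqrt\ell$ because each bootstrap coordinate is standard normal. \qed

\section{Proofs for Section 3}

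\subsection*{Proof of Theorem \ref{t:main}}

We verify Assumption \ref{a4} on a grid with $\varepsilon_u=\rho(k_u)$. Note that $1/n\le\rho(k_u)\le\tau\to0$. Part (i) of the assumption follows from Lemma \ref{l:pilot}(a) and the definition of the algorithm.

\textbf{Step 1.} (A feasible point.) Let $m=\E[ID\mid X_{-j}]/\E[I\mid X_{-j}]$, with $0/0=0$. Put
\[
z^*=\frac{I(D-m)}{2M},\qquad V=\E[I(D-m)^2\mid X_{-j}].
\]
Then $|z^*|\le I$ and $\E[z^*\mid X_{-j}]=0$. For $|t|\le3B$, the derivative of $h_t$ is at least $e^{-3BM}$ on $[-M,M]$. Hence
\[
\E[z^*h_t(D)\mid X_{-j}]=\E[z^*\{h_t(D)-h_t(m)\}\mid X_{-j}]\ge cV.
\]

Condition on the auxiliary half and on $(X_{i,-j})_{i\le n}$. This fixes $\pi_\nu$, $w_\nu$ and $\tilde\pi$, and the $D_i$ remain independent. By Hoeffding's inequality, each of the bounds
\[
|\En[z^*(\pi_\nu-\tilde\pi)]|\le K\tau\|\pi_\nu-\tilde\pi\|_n,\qquad
\En[z^*w_\nu h_t(D)]\ge c\,\En[w_\nu V]-K\tau\|w_\nu\|_n
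\]
fails with probability at most $2\exp(-cK^2s\ell)$. There are at most $\exp(Cs\ell)$ choices of $(u,j,\nu,t)$, and these constants $c,C$ do not depend on $K$. So for large $K$, all the bounds hold w.h.p.

For $\nu=(a,b)\in\mathcal N$ we have $w_\nu\ge c\tilde f\exp(-|X_{-j}'b_{-j}|)$. The variable $V\exp(-|X_{-j}'b_{-j}|)$ is bounded, and its mean is at least $c$ by Lemma \ref{l:pop}(c). Since $s\ell=o(n)$, Hoeffding's inequality and another union bound give $\En[w_\nu V]\ge c\tilde f$ for all $(u,j,\nu)$, w.h.p. Thus $(z^*,c)$ is feasible for some constant $c>0$, and the solution of the program has $\kappa\ge c$.

\textbf{Step 2.} (Balance and slope.) Round each coordinate of $\nu_u$ toward zero on $n^{-2}\mathbb Z$. For large $A$, this gives $\nu\in\mathcal N$ with $\|\nu-\nu_u\|\le1/n$. By Lemma \ref{l:mom},
\[
\|w_\nu-w\|_n\le\|\pi_\nu-\pi\|_n\le Cf/n,\qquad\|\pi-\tilde\pi\|_n\le Cfr_u,\qquad\|w_\nu\|_n\le Cf.
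\]
Lemma \ref{l:pilot}(a) gives $\tau r_u\le C\rho(k_u)$ and $fr_u\le C\tau$. So \eqref{bal} implies
\[
|\En[z(\pi-\tilde\pi)]|+f^2r_u^2\le Cf(\tau r_u+1/n)\le Cf\rho(k_u).
\]
Every $t\in[-3B,3B]$ is within $1/n$ of a point of $\mathcal T$. So \eqref{slope} implies
\[
\En[zwh_t(D)]\ge cf-Cf(\tau+1/n)\ge cf/2.
\]
This verifies Assumption \ref{a4}.

\textbf{Step 3.} (Conclusion.) Part (ii) follows from Theorem \ref{t:gen}, because $\lambda_u^2\le k_u^{-1/2}$ when $k_u\ge\ell^2$. For part (i), apply Lemma \ref{l:disc} to $\{u:k_u\ge K_0\ell\}$. The resulting subset is a grid. The estimator depends on $u$ only through the indicators, so it takes the same value at $u$ and at its representative. Theorem \ref{t:gen} then gives the bound for these $u$. For the remaining thresholds, the bound follows from $|\check\theta_{uj}-\theta_{uj}|\le3B$. \qed

\subsection*{Proof of Corollary \ref{c:main}}

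Apply Lemma \ref{l:disc} to $\U_n$ to obtain a grid $\U_0\subset\U_n$. Since
\[
k_u\ell\,\rho(k_u)^2=s\ell^2\min\{k_u,s\ell\}/n,
\]
condition \eqref{growth} implies the conditions of Corollary \ref{c:gen}. W.h.p., passing from $\U_0$ to $\U_n$ leaves $c_\alpha$ unchanged and changes the statistic $T$ by $O(n^{-3/2})$. As noted in the proof of Corollary \ref{c:gen}, such a change does not affect the limit.

If $s^2\ell^3=o(n)$, then $\rho(k_u)\le\lambda_u$. By Theorem \ref{t:main}(i), w.h.p. all errors are then at most $C\min\{1,\lambda_u\}$. By \eqref{count} and Lemma \ref{l:disc}, w.h.p. $1\vee n\tilde f_u\le C(k_u+\ell)$ on all of $\U$. So all the added intervals cover w.h.p. \qed

\subsection*{Proof of Theorem \ref{t:poly}}

As in the previous proof, it suffices to work on a grid $\U_0\subset\U_n$. We verify Assumption \ref{a4} with
\[
\varepsilon_u=\frac{s\ell}{\sqrt{nk_u}}+\frac{\ell^{9/4}}{k_u^{3/4}}.
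\]
Since $k_u\ell\varepsilon_u^2\le2s^2\ell^3/n+2(\ell^{11}/k_u)^{1/2}\to0$, Corollary \ref{c:gen} then gives the claims on coverage and width.

\textbf{Step 1.} (Preliminary estimator.) Let $\delta=\tilde\nu_u-\nu_u$. We show that, w.h.p.,
\begin{equation}\label{three}
r_u^2\le C\ell\lambda_u,\qquad fr_u^2\le\frac{Cs\ell}{n},\qquad\|\delta\|_1+\|\delta\|_1^2\le Cs\lambda_u.
\end{equation}
If $n\tilde f_u\ge k_*$, then $s\lambda_u\le C$, and \eqref{three} follows from Lemma \ref{l:pilot}(a).

Now let $n\tilde f_u<k_*$, so that $k_*\gg\ell$. For $u_1<u_2$, monotonicity of the conditional distribution function gives $a_{u_2}-a_{u_1}+x'(\theta_{u_2}-\theta_{u_1})\ge0$ on the support of $X$, and hence on its closed convex hull. Minimizing over the cube in Assumption \ref{a5} and using Lemma \ref{l:pop}(a), we obtain
\begin{equation}\label{mono}
\|\theta_{u_2}-\theta_{u_1}\|_1\le B(a_{u_2}-a_{u_1}+2B^2)\le C\{1+\logit F(u_2)-\logit F(u_1)\}.
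\end{equation}
Apply Lemma \ref{l:disc} to all of $\U$, and let $u^*$ represent the threshold that supplies $\beta^\circ$. By \eqref{count}, $k_{u^*}$ is of order $k_*$. Thus $u^*$ belongs to the grid formed by those representatives with $k_{u'}\ge K_0\ell$, and Lemma \ref{l:pilot}(a) gives $\|\beta^\circ-\beta_{u^*}\|_1\le C$. With \eqref{mono} and Lemma \ref{l:pop}(a), this yields
\[
\|\beta_u-\beta^\circ\|_1\le CR,\qquad R=1+\log\{k_*/(n\tilde f_u)\}.
\]
Lemma \ref{l:pilot}(b) gives $r_u^2\le CR\lambda_u$ and $\|\delta\|_1\le CR$. Now $R\le C\ell$, and $R\le R^2\le C\sqrt{k_*/k_u}\le Cs\lambda_u$. This proves \eqref{three}. In particular $r_u\to0$ uniformly, so Assumption \ref{a4}(i) holds.

\textbf{Step 2.} (Balance.) Truncation at $C\sqrt\ell$ and Bernstein's inequality give $\max_l\En X_l^8\le C$ w.h.p., because $\ell^5=o(n)$. With Lemma \ref{l:mom}, it follows that $\|\varphi\|_n\le Cf$ for every $\varphi$ in \eqref{bal2}. By Taylor's formula,
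\[
\big|\pi-\tilde\pi-\Lambda'(\tilde g)(g-\tilde g)-\tfrac12\Lambda''(\tilde g)(g-\tilde g)^2\big|\le(\pi\vee\tilde\pi)|g-\tilde g|^3.
\]
Expand the linear and quadratic terms in coordinates and apply \eqref{bal2}. Bound the remainder by H\"older's inequality and Lemma \ref{l:mom}. This gives
\[
|\En[z(\pi-\tilde\pi)]|\le Cf\big\{\sqrt{\ell/n}\,(\|\delta\|_1+\|\delta\|_1^2)+r_u^3\big\}.
\]
Assumption \ref{a4}(ii) now follows from \eqref{three}.

\textbf{Step 3.} (Slope.) Condition on the auxiliary half. Let $m=\E[I\gamma D\mid X_{-j}]/\E[I\gamma\mid X_{-j}]$ and $z^*=I\gamma(D-m)$. On $\{I=1\}$ we have $e^{-AM}\le\gamma\le e^{AM}$. So $z^*$ is bounded by a constant that does not depend on $K$, and $\E[z^*\mid X_{-j}]=0$. As in the proof of Theorem \ref{t:main}, Hoeffding's inequality shows that for large $K$, w.h.p. $z^*$ is feasible for all $(u,j)$.

On $\{I=1\}$,
\begin{equation}\label{wdiff}
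|\tilde w\gamma-\mu(1-\mu)|\le C(|\pi-\tilde\pi|+\pi r_u).
\end{equation}
Therefore
\[
\E Q(z^*)=\E[\tilde w\gamma I(D-m)^2]\ge\mathcal I_{uj}-Cfr_u.
\]
Replacing $\tilde w$ by $\tilde w\wedge\ell f$ changes $Q(z^*)$ and its mean by at most $Cf/\ell$, by Lemma \ref{l:mom}. After this replacement, Hoeffding's inequality bounds the deviation from the mean by $Cf\ell\sqrt{\ell/n}=o(f)$, uniformly in $(u,j)$. So the solution satisfies
\begin{equation}\label{Qlow}
Q(z)\ge Q(z^*)\ge\mathcal I_{uj}-o(f).
\end{equation}

The minimizer that defines $\mathcal I_{uj}$ may be taken with values in $[-M,M]$. Also $\mu(1-\mu)\ge cfe^{-|X'\theta_u|}$. Lemma \ref{l:pop}(c) thus gives $\mathcal I_{uj}\ge cf$, and hence $\En[z\tilde wD]\ge Q(z)/2\ge cf$. For $t\in\Theta$, the quantity $\En[zwh_{\theta_{uj}-t}(D)]$ differs from $\En[z\tilde wD]$ by at most $Cf(r_u+c_0)$. Assumption \ref{a4}(iii) follows for small $c_0$.

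\textbf{Step 4.} (Variance.) We use the notation of the proof of Theorem \ref{t:gen}, with $J=J(\theta_{uj})$. We have $\omega(\tilde\theta_{uj})=z/\gamma$. By \eqref{nuis} and \eqref{wdiff}, $J=\En[z\tilde wD]+o(f)$ and $v^2=\En[\tilde wz^2/\gamma]+o(f)$. Hence, by \eqref{Qlow},
\[
\frac1{n\sigma_{uj}^2}=\frac{J^2}{v^2}\ge2J-v^2=Q(z)+o(f)\ge(1-o(1))\,\mathcal I_{uj}.
\]
Since $\hat\sigma_{uj}/\sigma_{uj}\to1$ uniformly, the proof is complete. \qed

\section{Proofs for Section 4}

Here $\ell=\log p$ and $f=k/n$. Write $X=(D,W)$ with $W\in\R^{p-1}$. Each bound compares a law $P_\circ$, under which $Y$ is independent of $X$, with a mixture of alternatives. Suppose the two laws of the sample are within total variation distance $1/3$, and every alternative has a target coefficient of absolute value at least $2x$. Then every estimator has error at least $x$ with probability at least $1/3$ under one of the laws involved.

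\begin{lemma}\label{l:mix}
Under $P_\circ$, let $W\sim N(0,\mathrm{Id})$ be independent of a random element $O$. For a unit vector $v$, let $dP_v/dP_\circ=L(O,v'W)$, where $\E_\circ[L\mid O]=1$ and $\chi^2:=\E_\circ L^2-1\le s\ell/(16n)$. Draw $v$ uniformly among the vectors with $s-1$ entries equal to $(s-1)^{-1/2}$ and all other entries zero. Then the total variation distance between $P_\circ^{2n}$ and the mixture of the $P_v^{2n}$ tends to zero.
\end{lemma}

\begin{proof}
Expand $L(O,\cdot)$ in orthonormal Hermite polynomials, with coefficients $c_m(O)$ and $c_0=1$. For two draws $v_1,v_2$, put $x=v_1'v_2\in[0,1]$. Then
\[
\E_\circ[L(O,v_1'W)L(O,v_2'W)]=1+\sum_{m\ge1}x^m\,\E_\circ c_m(O)^2\le1+x\chi^2.
\]
Here $x=H/(s-1)$, where $H$ is the hypergeometric overlap of the two supports. The moment generating function of $H$ is at most that of the corresponding binomial variable. Since $2n\chi^2/(s-1)\le\ell/4$, the second moment of the likelihood ratio of the mixture is at most
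\[
\E\,p^{H/4}\le\exp\{s^2p^{1/4}/(p-1)\}\to1.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{t:low}}

It suffices to treat the two terms in the bracket separately. Below, $c_1$ is a small absolute constant.

\textbf{Step 1.} (Sampling error.) Let $Y\in\{0,1\}$ with $\P(Y=0)=f$. Under $P_\circ$, let $X\sim N(0,\mathrm{Id})$ be independent of $Y$. Under $P_j$, shift $X_j$ by $\eta$ when $Y=0$, where $\eta^2=c_1\min\{1,\log(2\pp)/k\}$. By Bayes' formula, \eqref{model} holds with $\theta_{0j}=\eta$ and all other slopes zero. These laws belong to $\mathcal P_n(k)$.

The chi-square divergence of the uniform mixture of the $P_j^{2n}$, $j\le\pp$, from $P_\circ^{2n}$ equals
\[
\pp^{-1}\big[\{1+f(e^{\eta^2}-1)\}^{2n}-1\big]\le\pp^{-1}\{(2\pp)^{4c_1}-1\}\le8c_1.
\]
This gives the first term.

\textbf{Step 2.} (Alternatives for the nuisance term.) Let $T=\infty$ for a binary response and $T=\sqrt{2\log n}$ for a continuous one. Put $\zeta^2=c_1s\ell/n$. Put $\eta^2=c_1\min\{1,s\ell/k\}$ in the binary case and $\eta^2=c_1\min\{1/\log n,s\ell/k\}$ in the continuous case.

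Under $P_v$, let $D\sim N(0,1)$, and let $Z$ be an independent standard normal variable conditioned on $|Z|\le T$. Set $v'W=Z-\zeta D$. Let the component of $W$ orthogonal to $v$ be standard normal and independent of $(D,Z)$. Choose $a$ with $\E\Lambda(a+\eta Z)=f$, and note that $\Lambda(a)\le2f$.

In the binary case, let $\P(Y=0\mid X)=\Lambda(a+\eta Z)$. In the continuous case, let
\[
\P(Y\le u\mid X)=\Lambda\{a+u+\eta\,\Gamma(u)Z\},\qquad\Gamma(u)=\min\{1,(1-u)_+\}.
\]
This is a distribution function because $\eta T\le1/2$. In both cases the slopes are $s$-sparse and bounded, and $\theta_{01}=\eta\zeta$.

The vector $X$ is Gaussian with covariance eigenvalues in $[1/4,4]$, conditioned on an event of probability at least $1/2$. Conditioning at most doubles tail probabilities and small-ball probabilities, so Assumptions \ref{a2} and \ref{a3} hold. Under $P_\circ$, give $Y$ the same marginal law and let $X\sim N(0,\mathrm{Id})$ be independent of it. Then $O=(D,Y)$ has the same law under $P_v$ and $P_\circ$.

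\textbf{Step 3.} (Divergence.) Let $d(z)$ be the chi-square divergence of the law of $Y$ given $Z=z$ from the marginal law of $Y$. We claim that
\[
d(z)\le Cf\eta^2e^{4|z|}.
\]
In the binary case, this follows from $|\Lambda(a+\eta z)-f|\le Cf\eta e^{2|z|}$. In the continuous case, the conditional density is $\Lambda'(a+u)\{1+\Delta(u,z)\}$, where $1+\Delta\ge c$ and $|\Delta(u,z)|\le C\eta|z|1\{u\le1\}$. Hence $d(z)\le C\eta^2(1+z^2)\Lambda(a+1)$, and $\Lambda(a+1)\le Cf$.

Let $\kappa_T=\P(|N(0,1)|\le T)\ge1-2/n$. On $\{|Z|\le T\}$, the likelihood ratio $L$ equals $\kappa_T^{-1}\exp(-\zeta DZ+\zeta^2D^2/2)$ times the density of $Y$ given $Z$ relative to its marginal law. Use $\E_\circ L^2=\E_vL$ and integrate out $D$ and $Y$:
\[
\E_\circ L^2=\frac{1}{\kappa_T\sqrt{1-\zeta^2}}\,\E\Big[\exp\Big\{\frac{\zeta^2Z^2}{2(1-\zeta^2)}\Big\}\{1+d(Z)\}\Big]\le1+C\Big(\zeta^2+f\eta^2+\frac1n\Big).
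\]
Both $\zeta^2$ and $f\eta^2$ are at most $c_1s\ell/n$. So Lemma \ref{l:mix} applies for small $c_1$ and large $n$. The separation $\eta\zeta$ has the stated order in both cases. \qed

\subsection*{Proof of Theorem \ref{t:noov}}

Let $Y\in\{0,1\}$ with $\P(Y=0)=f$, and let $D$ be an independent Bernoulli$(1/2)$ variable. Put $\eta^2=c_1\min\{1,s\ell/k\}$. Under $P_v$, let
\[
W\mid D,Y\ \sim\ N\big((1+D)\,\eta\,1\{Y=0\}\,v,\ (1+D)\,\mathrm{Id}\big).
\]
Define $P_\circ$ in the same way with $\eta=0$. By Bayes' formula,
\[
\logit\P_v(Y=0\mid X)=\logit f+\eta v'W-(1+D)\eta^2/2.
\]
Thus $\theta_{01}=-\eta^2/2$, and Assumptions \ref{a1} and \ref{a2} hold.

Apply Lemma \ref{l:mix} to $W/\sqrt{1+D}$ with $O=(D,Y)$. We have $\chi^2=f\,\E[e^{(1+D)\eta^2}-1]\le Cc_1s\ell/n$, which proves the bound for small $c_1$.

Finally, changing the sign of a coordinate of $W$ outside the support of $v$ preserves both the law of $X$ and the weights $\mu(1-\mu)$. The weighted regression of $D$ on $(1,W)$ is therefore supported on the intercept and the $s-1$ coordinates of $v$. Under $P_\circ$ it involves the intercept only. \qed

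\begin{thebibliography}{99}

\bibitem{AIW} Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.

\bibitem{BCCW} Belloni, A., Chernozhukov, V., Chetverikov, D. and Wei, Y. (2018). Uniformly valid post-regularization confidence regions for many functional parameters in Z-estimation framework. \emph{Ann. Statist.} 46, 3643--3675. arXiv:1512.07619.

\bibitem{BRW} Bondell, H., Reich, B. and Wang, H. (2010). Noncrossing quantile regression curve estimation. \emph{Biometrika} 97, 825--838.

\bibitem{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.

\bibitem{CGM} Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. \emph{J. Amer. Statist. Assoc.} 118, 1319--1332.

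\bibitem{CCK15} Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

\bibitem{CCK17} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

\bibitem{CFM} Chernozhukov, V., Fern\'andez-Val, I. and Melly, B. (2013). Inference on counterfactual distributions. \emph{Econometrica} 81, 2205--2268.

\bibitem{CST} Chetverikov, D., S{\o}rensen, J. R.-V. and Tsyvinski, A. (2026). Triple/double-debiased Lasso. arXiv:2603.20134.

\bibitem{DKS} Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}.

\bibitem{HW} Hirshberg, D. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

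\bibitem{JM} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem{MSZ} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. ICML}.

\bibitem{Owen} Owen, A. (2007). Infinitely imbalanced logistic regression. \emph{J. Mach. Learn. Res.} 8, 761--773.

\bibitem{PP} Prentice, R. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.

\bibitem{RMN} Robins, J., Mark, S. and Newey, W. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48, 479--495.

\bibitem{STW} Sasaki, Y., Tao, J. and Wang, Y. (2024). High-dimensional tail index regression. arXiv:2403.01318.

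\bibitem{SBS} Szendrei, T., Bhattacharjee, A. and Schaffer, M. (2024). Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

\bibitem{Tan} Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. \emph{Statist. Probab. Lett.} 155, 108577.

\bibitem{TRR} Tchetgen Tchetgen, E., Robins, J. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. \emph{Biometrika} 97, 171--180.

\bibitem{Wang} Wang, H. (2020). Logistic regression for massive data with rare events. \emph{Proc. ICML}.

\bibitem{ZZ} Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.

\end{thebibliography}
\end{document}
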